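# When Geometry-Preserving Encoders Are Lossless: A Whitney-Type Theorem for Critical Points of Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent generative model can reproduce only what its encoder retains. In the geometry-preserving encoder/decoder framework of Lee, O'Neill, Zou, Calder and Lerman, the encoder is trained without a decoder, using the Gromov–Monge embedding (GME) loss, and the theory assumes that the result is invertible. We study when training itself forces invertibility.

Take data on a closed $m$-dimensional manifold and add an explicit, arbitrarily $C^k$-small random perturbation that involves infinitely many ambient coordinates. We prove that, almost surely, every bounded critical point of the population GME loss whose codes span at least $m+1$ dimensions is injective on a set of full measure. The reconstruction error of its best $L$-Lipschitz decoder decays polynomially in $L$. This holds simultaneously for all analytic pairwise losses with nonvanishing mixed derivative. For the GME loss it covers every $L^2$-local minimizer in latent dimension at least $m+1$. In finite ambient dimension, it holds for global GME minimizers once enough coordinates are kept.

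The threshold $m+1$ is sharp, and without the perturbation the result can fail in every latent dimension. For unperturbed manifolds of bounded geometry, we prove that every $L^2$-local GME minimizer has an exact $(1+\varepsilon)$-Lipschitz decoder once the latent dimension exceeds a bound independent of the ambient dimension.

## 1 Introduction

Latent generative models (Rombach et al., 2022) compress the data with an encoder, learn the distribution of the codes, and map new codes back with a decoder. The encoder and decoder are usually trained together, so the reconstruction loss discourages the encoder from discarding information.

The geometry-preserving encoder/decoder (GPE) framework of Lee et al. (2025) separates the two. Its encoder $T$ minimizes the GME loss

$$
C_{\rm GME}(T)=\mathbb E_{x,x'}\left[\log^2\frac{1+|T(x)-T(x')|^2}{1+|x-x'|^2}\right], \tag{1}
$$

and the decoder is fitted afterwards. This design depends on one question: *can the trained encoder be decoded?* The analysis of Lee et al. assumes a positive answer, by taking $T$ to be a smooth embedding.

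The assumption is not automatic. The loss (1) is an average over independent pairs, so an encoder can be two-to-one everywhere and still have arbitrarily small loss. Minimizers of losses of this type can be discontinuous (Murray and Pickarski, 2024). Classical embedding theorems do not apply either. They fix the data and then choose a typical map, whereas a trained encoder is determined by the data.

We reverse the order of these choices. We perturb the data once, and prove injectivity for *all* encoders that satisfy a nondegenerate analytic equation. This family has so little metric entropy that none of its members can adapt to the fine detail of the data. We then show that it contains the critical points of pairwise losses.

The contributions are the following. All of them concern the population loss.

- **Lossless encoding in dimension $m+1$.** On a randomly perturbed $m$-manifold in $\ell_2$, every bounded critical point whose codes span more than $m$ dimensions is injective almost everywhere, with a polynomial rate for Lipschitz decoders. The encoder need not be continuous, and its loss need not be small. The result covers the GME loss and all other analytic pairwise losses with nonvanishing mixed derivative (Theorem 4(a)).

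- **Finite ambient dimension.** The same holds for global GME minimizers when sufficiently many coordinates of the perturbed data are kept. On the perturbed data in any finite ambient dimension, every real-analytic network whose Jacobian has rank greater than $m$ somewhere is injective almost everywhere, whatever its weights (Theorem 4(b),(c)).

- **Sharpness.** In latent dimension at most $m$, global GME minimizers lose information on an open set of data manifolds. For every latent dimension, there is an unperturbed analytic sphere on which they identify antipodal points (Theorem 9).

- **Exact Lipschitz decoders.** Without any perturbation, every $L^2$-local GME minimizer has an exact $(1+\varepsilon)$-Lipschitz decoder in sufficiently large latent dimension. The required dimension depends only on $\varepsilon$, $m$, the diameter, the reach and a lower bound on the density (Theorem 11).

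### 1.1 Related works

#### 1.1.1 Encoders for generative tasks

The GME loss was introduced by Lee et al. (2023), who showed that a small loss gives bi-Lipschitz bounds on most well-separated pairs. Lee et al. (2025) studied local distortion and decoder conditioning for smooth embeddings. Zhan et al. (2026) promote injectivity through regularization. Kvalheim and Sontag (2023) prove that accurate autoencoders exist outside small exceptional sets. Our question concerns the encoders selected by a pairwise loss alone.

#### 1.1.2 Embedding theorems

A typical map from an $m$-manifold to $\mathbb R^{2m+1}$ is an embedding (Whitney, 1936; Sauer et al., 1991). Random projections to larger dimensions are nearly isometric (Baraniuk and Wakin, 2009). The closest results to ours are those of Alberti et al. (2019) and Barański et al. (2020). They show that almost every linear map to $\mathbb R^{m+1}$ is injective on a set of full measure. The latter paper also treats almost every linear perturbation of a fixed Lipschitz map. In these theorems a trained encoder could lie in the exceptional set of maps.

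Our proof uses small-ball and covering estimates from this literature; see also Hunt and Kaloshin (1999). It combines them with the classical fact that analytic functions have much less entropy than $C^k$ functions (Kolmogorov and Tikhomirov, 1959). Perturbing an arbitrary input follows the viewpoint of smoothed analysis (Spielman and Teng, 2004).

#### 1.1.3 Multidimensional scaling

Murray and Pickarski (2024) proved that minimizers of continuum multidimensional scaling solve a pointwise "marginal problem" and are deterministic. We adapt both arguments.

Criscitiello et al. (2025), Criscitiello (2026), and Yan and Zhao (2026) studied the landscape of the squared stress. The last of these papers shows that its second-order critical points are isometries once the latent dimension exceeds the dimension of the *affine span* of the data. Our threshold involves the *intrinsic* dimension, and applies when no isometry exists.

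### 1.2 Structure of the paper

Section 2 fixes notation. Section 3 introduces the losses and the perturbation. Section 4 proves the main theorem, its sharpness, and the result on exact Lipschitz decoders. Section 5 derives error bounds for latent generative models, and Section 6 concludes. Two variational propositions are proved in the appendices.

## 2 Notation

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $m\ge1$, with distance $d_{\mathcal M}$ and volume measure $\operatorname{vol}$. A *data distribution* is a probability measure $\mu=\rho\operatorname{vol}$ with $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$.

We view $\mathbb R^D$ as the span of the first $D$ coordinates of $\mathbb R^\infty:=\ell_2$, with orthogonal projection $\Pi_D$. The data are placed in ambient space by a continuous map $X:\mathcal M\to\mathbb R^D$, where $D\le\infty$. We let $R$ be an upper bound on the diameter of $X(\mathcal M)$.

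An *encoder* is a Borel map $T:\mathcal M\to\mathbb R^d$. It *spans $d'$ dimensions* if the affine hull of the support of $T_\#\mu$ has dimension $d'$. For a decoder $S:\mathbb R^d\to\mathbb R^D$, put

$$
L_{\rm rec}(S,T)=\int|S(T(p))-X(p)|^2\,d\mu(p),\qquad
\mathcal E_T(L)=\inf_{\operatorname{Lip}S\le L}L_{\rm rec}(S,T).
$$

We call $T$ *lossless* if $L_{\rm rec}(S,T)=0$ for some Borel $S$. When $X$ is injective, this is equivalent to injectivity of $T$ on a Borel set of full measure, by the Lusin–Souslin theorem.

For $p,p'\in\mathcal M$ we abbreviate

$$
x=X(p),\quad x'=X(p'),\quad y=T(p),\quad y'=T(p'),\quad t=|x-x'|^2,\quad s=|y-y'|^2 .
$$

Let $c(z)=\log(1+|z|^2)$ and $u=c(y-y')-c(x-x')$, so that $C_{\rm GME}(T)=\iint u^2\,d\mu\,d\mu$. The function $c$ is $1$-Lipschitz, its gradient is $2$-Lipschitz, and

$$
|c(z+w)-c(z)|\le c(w)+\log2. \tag{2}
$$

We use two classical results.

- By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
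- A function that is real-analytic near a finite-dimensional closed cube is within $Ce^{-n/C}$, in $C^2$ of the cube, of a polynomial of degree at most $n$. This follows from the geometric decay of its Chebyshev coefficients.

Derivatives are measured in operator norm, and the constant $C$ may change from line to line.

## 3 Pairwise losses and perturbed data

### 3.1 Critical points and local minimizers

**Definition 1 (Admissible loss).** A function $\ell(t,s)$ is *admissible* if it is real-analytic near $[0,\infty)^2$ and its mixed derivative $\ell_{ts}$ has no zero on $[0,\infty)^2$. The associated loss is $C_\ell(T)=\iint\ell(t,s)\,d\mu\,d\mu$.

The GME loss is admissible, with $\ell_{ts}=-2/((1+t)(1+s))$. So is the squared stress $(s-t)^2$. Another example is $e^{-t}\log(1+s)+\lambda/(1+s)$. Each bounded critical point of the population t-SNE loss with affinities proportional to $e^{-t}$ is critical for this loss, for some $\lambda>0$.

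For bounded $T$, define on all of $\mathbb R^D\times\mathbb R^d$ the map

$$
\Phi_T(x,y)=\int\ell_s\big(|x-x'|^2,|y-y'|^2\big)\,(y-y')\,d\mu(p').
$$

The first variation of $C_\ell$ in a bounded direction $\varphi$ is $4\int\langle\Phi_T(X,T),\varphi\rangle\,d\mu$. Hence $T$ is a *critical point* exactly when

$$
\Phi_T(X(p),T(p))=0\quad\text{for almost every }p. \tag{3}
$$

A *local minimizer* of $C_{\rm GME}$ always means a local minimizer in the norm of $L^2(\mu;\mathbb R^d)$. For this loss, put

$$
J_T(p,y)=\int\big(c(y-y')-c(X(p)-x')\big)^2\,d\mu(p'),
$$

so that $\nabla_yJ_T(p,y)=2\Phi_T(X(p),y)$.

**Proposition 2 (Local minimizers).** *Let $T:\mathcal M\to\mathbb R^d$ be a local minimizer of $C_{\rm GME}$, and let $\Lambda=1+\log(1+R^2)$.*

1. *For almost every $p$, the point $T(p)$ minimizes $J_T(p,\cdot)$ over $\mathbb R^d$. Moreover, $T$ is essentially bounded and critical.*
2. *We have $\iint u(1-e^{-u})\,d\mu\,d\mu\le\Lambda R^2/(2d)$.*
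3. *If $T$ spans fewer than $d$ dimensions, its loss is zero. An encoder with zero loss is almost everywhere an isometric copy of $X$.*

**Proposition 3 (Existence and compactness).** *Fix $\mu$ and $d$. For every continuous $X:\mathcal M\to\ell_2$, the GME loss has a global minimizer. Suppose $X_n\to X$ uniformly and $T_n$ is a global minimizer for $X_n$. After translations, the maps $T_n$ are uniformly essentially bounded, and a subsequence converges in $L^2(\mu)$ to a global minimizer for $X$.*

The proofs are in Appendices A and B.

### 3.2 The random perturbation

Fix an integer $k\ge1$ and an arbitrary $C^k$ embedding $X_0:\mathcal M\to\mathbb R^{D_0}$, with $D_0<\infty$. We add independent detail to $X_0$ at every scale.

For $j\ge1$, let $h_j=2^{-j}$ and $\sigma_j=h_j^{2k+1}$. Choose smooth functions $\chi_{j,a}:\mathcal M\to[0,1]$ with disjoint supports, indexed by $1\le a\le n_j$, and closed *cells* $Q_{j,a}$ of positive volume on which $\chi_{j,a}=1$. We require

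$$
n_j\le Ch_j^{-m},\quad
\operatorname{diam}Q_{j,a}\le Ch_j,\quad
\operatorname{vol}\Big(\mathcal M\setminus\bigcup_aQ_{j,a}\Big)\le Ch_j,\quad
\|\chi_{j,a}\|_{C^k}\le Ch_j^{-2k}.
$$

To construct them, fix a smooth triangulation, take the grid cubes of side $h_j$ inside each simplex, and remove a margin of width $h_j^2/4$ from each cube.

Choose also smooth functions $\psi_i$ with $\|\psi_i\|_{C^k}\le i$, such that every tail of the sequence $(\psi_i)$ is dense in $C(\mathcal M)$. Let $\xi_{j,a,i}$ be independent and uniform on $[-1,1]$. Define $g=(g_1,g_2,\dots)$ and the perturbed data by

$$
g_i=2^{-i^2}\psi_i+\sum_{j\ge i^2}\sigma_j\sum_a\xi_{j,a,i}\,\chi_{j,a},
\qquad
X^D=X_0+\delta\,\Pi_Dg\quad(D_0\le D\le\infty). \tag{4}
$$

Every realization satisfies $\|g_i\|_{C^k}\le Ci2^{-i^2}$, so $\|X^D-X_0\|_{C^k}\le C\delta$. We fix any $\delta>0$ small enough that all the maps $X^D$ are embeddings.

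Two further properties hold for every realization.

- **(P1)** $|X^D-\Pi_NX^D|\le C2^{-N^2}$ for $N\ge D_0$.
- **(P2)** The coordinates of $X^\infty$ span a dense subspace of $C(\mathcal M)$.

The first follows from the bound on $g_i$. The second follows because $\|2^{i^2}g_i-\psi_i\|_\infty\to0$.

## 4 Theoretical properties of trained encoders

For $d\ge m+1$, set

$$
\beta=\frac{3m+3+(4k+2)d}{d-m},\qquad\kappa=\frac1{2\beta}. \tag{5}
$$

**Theorem 4 (Lossless encoding in dimension $m+1$).** *With probability one, the data (4) have the following properties, simultaneously for all data distributions $\mu$ and all $d\ge m+1$.*

*(a) Let $D=\infty$. For every admissible $\ell$, every bounded critical point $T:\mathcal M\to\mathbb R^d$ of $C_\ell$ that spans $d$ dimensions is lossless. Moreover,*

$$
\mathcal E_T(L)\le C\,L^{-\kappa}\qquad\text{for all }L\ge1, \tag{6}
$$

*where $C$ may depend on the data, $\ell$ and $T$.*

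*(b) When $D=\infty$, both conclusions of (a) hold for every local minimizer $T:\mathcal M\to\mathbb R^d$ of $C_{\rm GME}$. They also hold for every global minimizer when $D_1\le D<\infty$, where $D_1$ depends on $X^\infty$, $\mu$ and $d$.*

*(c) Let $D_0\le D<\infty$. If $F:\mathbb R^D\to\mathbb R^d$ is real-analytic and its Jacobian has rank at least $m+1$ at some point of $\mathbb R^D$, then $F\circ X^D$ is lossless.*

A critical point remains critical as a map into its affine span. Thus (a) covers every bounded critical point that spans at least $m+1$ dimensions, with $d$ in (5) taken to be the dimension of the span. If $d\ge2m+1$, then $\kappa\ge1/(16k+14)$, a bound that involves none of $m$, $d$ and $D$.

Part (c) applies to feedforward networks with Softplus, SiLU, GELU or tanh activations. Their weights may be chosen after seeing the data.

### 4.1 Separation for all analytic relations

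A critical point can be very irregular, since (3) may have several solutions for each $p$. We therefore work with the whole relation $\Phi(x,y)=0$.

**Definition 5 (Tame maps and twist).** Let $B_K=\{(x,y):|x|\le K,\ |y|\le K\}$. A $C^2$ map $\Phi:\mathbb R^D\times\mathbb R^d\to\mathbb R^d$ is *tame* if, for each $K$, there is a constant $C$ with two properties:

- $\|\Phi\|_{C^2(B_K)}\le C$.
- For all $n$ and all finite $N\le D$, the restriction of $\Phi$ to $B_K\cap(\mathbb R^N\times\mathbb R^d)$ is within $Ce^{-n/C}$ in $C^2$ of a polynomial map of degree at most $n$.

For an integer $K\ge1$, the *twist* of $\Phi$ is

$$
\operatorname{tw}_K\Phi(x,y)=\min_{|v|=1}\big|\Pi_K\nabla_x\langle v,\Phi(x,y)\rangle\big|.
$$

A pair $(p,y)$ is a *$K$-regular zero* of $\Phi$ if $|y|\le K$, $\Phi(X(p),y)=0$, and $\operatorname{tw}_K\Phi(X(p),y)\ge1/K$.

The word "twist" is borrowed from the analogous condition in optimal transport. A $K$-regular zero is also $K'$-regular for every $K'\ge K$. When $D<\infty$, every real-analytic map is tame.

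**Proposition 6 (Uniform separation).** *Fix $D_0\le D\le\infty$ and let $X=X^D$. Almost surely, the following hold.*

*(a) Let $d\ge m+1$, let $K\ge1$, and let $\Phi$ be tame. There is a constant $C$ such that, for all large $j$, some Borel set $E_j$ with $\operatorname{vol}E_j\le Ch_j^{1/2}$ has this property: any two $K$-regular zeros $(p,y)$ and $(p',y')$ with $p,p'\notin E_j$ satisfy*

$$
|y-y'|\le h_j^\beta\quad\Longrightarrow\quad d_{\mathcal M}(p,p')\le Ch_j. \tag{7}
$$

*(b) If $D<\infty$, then $\operatorname{vol}\{p:f(X(p))=0\}=0$ for every real-analytic $f:\mathbb R^D\to\mathbb R$ that is not identically zero.*

*Proof.* We begin with (a). By countability, it suffices to fix integers $d,K,A$ and to treat all tame maps with $\|\Phi\|_{C^2(B_K)}\le A-1$. We may assume that $K$ exceeds the deterministic bounds on $\sup|X|$ and $\operatorname{Lip}X$. Constants below may depend on $d,K,A$ and on the deterministic choices in Section 3.2. They do not depend on $j$ or on the realization.

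For large $j$, write

$$
h=h_j,\quad\sigma=\sigma_j,\quad r=h^\beta,\quad Q_a=Q_{j,a},\quad
N=\min(D,\lceil j^{2/3}\rceil),\quad\widetilde X=\Pi_NX.
$$

By (P1), $|X-\widetilde X|\le r$.

**Step 1: a small net of relations.** Let $\mathcal P$ be the set of polynomial maps $\mathbb R^N\times\mathbb R^d\to\mathbb R^d$ of degree at most $j^2$ whose $C^2(B_K)$ norm is at most $A$. It is a ball in a normed space of dimension at most

$$
d\,(j^2+1)^{N+d}=2^{o(j)}.
$$

A ball of radius $A$ in a $q$-dimensional normed space has an $r$-net with at most $(3A/r)^q$ points. So $\mathcal P$ has a deterministic $r$-net $\mathcal P'\subset\mathcal P$ with

$$
\log|\mathcal P'|\le2^{o(j)}. \tag{8}
$$

Fix $P\in\mathcal P'$ and put $C_1=2+A(K+3)$. For $p\in\mathcal M$ and $|y|\le K$, write $p\sim y$ if

$$
|P(\widetilde X(p),y)|\le C_1r\qquad\text{and}\qquad\operatorname{tw}_KP(\widetilde X(p),y)\ge\frac1{2K}.
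$$

**Step 2: a small-ball estimate.** Let $K'=\min(K,D)$ and take $j\ge K^2$. Condition on all the random variables except the vectors $\xi_a=(\xi_{j,a,i})_{i\le K'}$, for $1\le a\le n_j$. On $Q_a$ we then have

$$
\widetilde X(p)=V(p)+\delta\sigma\xi_a,
$$

where $V$ is fixed by the conditioning. We claim that, for fixed $p\in Q_a$ and $|y|\le K$,

$$
\mathbb P(p\sim y)\le C(r/\sigma)^d. \tag{9}
$$

Suppose the event is nonempty. At one value of $\xi_a$, the Jacobian of $P$ in the first $K'$ variables has its $d$-th singular value at least $1/(2K)$. By the Cauchy–Binet formula and the $C^1$ bound on $P$, some $d\times d$ submatrix has least singular value at least $1/C$.

The Jacobian varies by $O(\sigma)$ as $\xi_a$ ranges over its cube. Freeze the other $K'-d$ entries of $\xi_a$. For large $j$, the map from the chosen $d$ entries to $P(\widetilde X(p),y)$ multiplies all distances by at least $\sigma/C$. The event therefore has diameter at most $Cr/\sigma$ in those entries. This proves (9).

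**Step 3: revealing the cells in order.** Let $\mathcal N$ be an $r$-net of $\{|y|\le K\}$ with at most $Cr^{-d}$ points. Let $\mathcal N_a\subset Q_a$ be an $r$-net of $Q_a$ with at most $Cr^{-m}$ points. The set of codes compatible with cell $a$ is

$$
Y_a=\{y\in\mathcal N:\ p\sim y\text{ for some }p\in\mathcal N_a\}.
$$

It depends only on $\xi_a$, and (9) gives $\mathbb E|Y_a|\le Cr^{-m}\sigma^{-d}$. Call cell $a$ *heavy* if $|Y_a|>h^{-m-1}r^{-m}\sigma^{-d}$. By Markov's inequality, this has probability at most $Ch^{m+1}$.

Let $Z_a$ be the union of the sets $Y_b$ over all cells $b<a$ that are not heavy. It is determined by $\xi_1,\dots,\xi_{a-1}$, and

$$
|Z_a|\le Ch^{-2m-1}r^{-m}\sigma^{-d}.
$$

The points of cell $a$ that could collide with one of these earlier cells form the closed set

$$
H_a=\{p\in Q_a:\ p\sim y\text{ for some }y\in Z_a\}.
$$

By (9), Fubini's theorem and the choice of $\beta$ in (5),

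$$
\mathbb E[\operatorname{vol}H_a\mid\xi_1,\dots,\xi_{a-1}]
\le Ch^{-2m-1}r^{d-m}\sigma^{-2d}\operatorname{vol}Q_a
=Ch^{m+2}\operatorname{vol}Q_a. \tag{10}
$$

Call cell $a$ *bad* if it is heavy or if $\operatorname{vol}H_a>h\operatorname{vol}Q_a$. This event is determined by $\xi_1,\dots,\xi_a$. Given $\xi_1,\dots,\xi_{a-1}$, it has probability at most $Ch^{m+1}$.

Put $n=\lceil h^{-1/2}\rceil$. Summing over all sets of $n$ cells, we obtain, for large $j$,

$$
\mathbb P(\text{at least }n\text{ cells are bad})\le(Cn_jh^{m+1})^n\le2^{-2^{j/2}}.
$$

This bound is uniform in the conditioning of Step 2, so it holds unconditionally. By (8), it remains summable in $j$ after a union bound over $\mathcal P'$. The Borel–Cantelli lemma shows that almost surely, for all large $j$, *every* $P\in\mathcal P'$ has fewer than $n$ bad cells.

Let $E(P)$ be the union of the bad cells, the sets $H_a$ of the other cells, and the points that lie in no cell. Then

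$$
\operatorname{vol}E(P)\le Ch^{m-1/2}+Ch\le Ch^{1/2}.
$$

**Step 4: passing to $\Phi$.** Let $\Phi$ be tame, with $\|\Phi\|_{C^2(B_K)}\le A-1$. For large $j$, its restriction to $\mathbb R^N\times\mathbb R^d$ is within $r$ of $\mathcal P$ in $C^2(B_K)$. It is therefore within $2r$ of some $P\in\mathcal P'$. Set $E_j=E(P)$.

Let $(p,y)$ be a $K$-regular zero of $\Phi$. Suppose $d_{\mathcal M}(\hat p,p)\le r$, $|\hat y-y|\le2r$ and $|\hat y|\le K$. The value and the derivative of $P$ at $(\widetilde X(\hat p),\hat y)$ differ from the corresponding quantities for $\Phi$ at $(X(p),y)$ by at most $C_1r$. Hence $\hat p\sim\hat y$ for large $j$.

Now take two zeros as in (7), with $|y-y'|\le r$. Suppose they lie in different cells, say $p\in Q_a$ and $p'\in Q_b$ with $b<a$. Choose $\hat y\in\mathcal N$ within $r$ of $y'$, and $\hat p\in\mathcal N_b$ within $r$ of $p'$. Then $\hat p\sim\hat y$. Since cell $b$ is not bad, $\hat y\in Y_b\subset Z_a$. We also have $p\sim\hat y$, so $p\in H_a\subset E_j$. This is a contradiction. Thus $p$ and $p'$ lie in the same cell, which proves (a).

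**Step 5: proof of (b).** Take $K\ge D$ and $r=\sigma h^{m+2}$. Repeat Step 1 for scalar polynomials $P(x)$, and define

$$
H_a=\{p\in Q_a:\ |P(X(p))|\le C_1r,\ \ |\nabla P(X(p))|\ge1/(2K)\}.
$$

Step 2, with one equation, gives $\mathbb E\operatorname{vol}H_a\le Ch^{m+2}\operatorname{vol}Q_a$. Since $H_a$ depends only on $\xi_a$, this is the bound (10). The rest of Step 3 applies with no heavy cells.

For analytic $f$, choose $P$ as in Step 4. The set $\{p:f(X(p))=0,\ |\nabla f(X(p))|\ge1/K\}$ is contained in $E(P)$ for every large $j$, so it is null. Letting $K\to\infty$ shows that $\{p:f(X(p))=0,\ \nabla f(X(p))\ne0\}$ is null, for all analytic $f$ at once.

Finally, if $f\not\equiv0$, then $f$ vanishes to finite order at each of its zeros. Each zero is therefore a point where some partial derivative of $f$, possibly $f$ itself, vanishes with nonzero gradient. There are countably many partial derivatives, so (b) follows. ∎

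We next turn separation into a decoder.

**Corollary 7 (Decoders from twist).** *Work on the event of Proposition 6. Let $d\ge m+1$, let $\Phi$ be tame, and let $T$ be an encoder with $\Phi(X(p),T(p))=0$ almost everywhere.*

1. *If $\partial_x\Phi(X(p),T(p))$ has rank $d$ almost everywhere, then $T$ is lossless.*
2. *If, for some fixed $K$, the pair $(p,T(p))$ is $K$-regular almost everywhere, then (6) also holds.*

*Proof.* The sets $G_K=\{p:(p,T(p))\text{ is }K\text{-regular}\}$ increase with $K$. Under the first hypothesis their union has full measure. For each $K$, the volumes of the corresponding sets $E_j$ are summable, so $\limsup_jE_j$ is null. Remove these countably many null sets from $\bigcup_KG_K$. If two remaining points have the same code, (7) applies to them for every large $j$, so they coincide. This proves the first claim.

For the second, put $\lambda=Rh_j^{-\beta}$. By (7), all $p,p'\in G_K\setminus E_j$ satisfy

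$$
|X(p)-X(p')|\le C_2h_j+\lambda|T(p)-T(p')|. \tag{11}
$$

Choose a maximal subset of $G_K\setminus E_j$ whose codes are $h_j/\lambda$-separated. On these codes, the map $T(p)\mapsto X(p)$ is $(C_2+1)\lambda$-Lipschitz. Extend it by Kirszbraun's theorem, and compose with the projection onto the closed convex hull of $X(\mathcal M)$. Call the result $S$.

Maximality and (11) give $|S(T(p))-X(p)|\le2(C_2+1)h_j$ on $G_K\setminus E_j$. Elsewhere the error is at most $R$. Thus

$$
L_{\rm rec}(S,T)\le Ch_j^{1/2},\qquad\operatorname{Lip}S\le Ch_j^{-\beta}.
$$

For large $L$, take the largest $j$ with $Ch_j^{-\beta}\le L$ to obtain (6). For the remaining values of $L$, use a constant decoder and enlarge $C$. ∎

### 4.2 Proof of Theorem 4

The remaining ingredient is that the equation (3) has nonzero twist.

**Lemma 8 (Twist of the first variation).** *Let $\ell$ be admissible and let $T:\mathcal M\to\mathbb R^d$ be bounded. Then $\Phi_T$ is tame. Suppose also that $X=X^\infty$ and that $T$ spans $d$ dimensions. Then, for every $K_0$, there is $K\ge K_0$ such that*

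$$
\operatorname{tw}_K\Phi_T(X(p),y)>1/K\qquad\text{for all }p\in\mathcal M\text{ and }|y|\le K_0.
$$

*Proof.* On $B_K$, the arguments of $\ell_s$ in the definition of $\Phi_T$ stay in a fixed square. Replace $\ell_s$ by a polynomial of degree $n$ that is within $Ce^{-n/C}$ of it in $C^2$ of that square. This changes $\Phi_T$ by at most $Ce^{-n/C}$ in $C^2(B_K)$. The new map is a polynomial of degree at most $2n+1$ on each $\mathbb R^N\times\mathbb R^d$. The constants do not depend on $N$, so $\Phi_T$ is tame.

For a unit vector $v$, differentiation gives

$$
\nabla_x\langle v,\Phi_T(x,y)\rangle=2\int(x-x')\,\phi(p')\,d\mu(p'),
\qquad
\phi(p')=\ell_{ts}\big(|x-x'|^2,|y-y'|^2\big)\langle v,y-y'\rangle. \tag{12}
$$

Suppose this vector vanishes at $x=X^\infty(p)$. Then

$$
\int\big(f(p)-f(p')\big)\phi(p')\,d\mu(p')=0
$$

for every coordinate $f$ of $X^\infty$. By (P2), the same holds for every continuous $f$. So the signed measure $\phi\mu$ is a multiple of the point mass at $p$. Since $\mu$ has no atoms, $\phi=0$ almost everywhere. As $\ell_{ts}$ has no zero, the codes lie in a hyperplane. This contradicts the assumption on $T$.

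Consequently, the open sets

$$
\big\{(p,y,v):\ |\Pi_K\nabla_x\langle v,\Phi_T(X(p),y)\rangle|>1/K\big\}
$$

cover the compact set $\mathcal M\times\{|y|\le K_0\}\times\mathbb S^{d-1}$. They increase with $K$, so one of them covers it. ∎

*Proof of Theorem 4.* Intersect the events of Proposition 6 over all $D$. The resulting event has probability one and does not involve $\mu$ or $\ell$.

Part (a) follows from (3), Lemma 8 and Corollary 7.

For (b), a local minimizer for $X^\infty$ is bounded and critical by Proposition 2(1). By (P2), $X^\infty(\mathcal M)$ lies in no finite-dimensional affine subspace. Proposition 2(3) therefore shows that the minimizer spans $d$ dimensions, and (a) applies.

Suppose the second claim of (b) fails. Then there are finite $D_n\to\infty$ and global minimizers $T_n$ for $X^{D_n}$ that violate its conclusion. By Proposition 3, we may assume that $|T_n|\le K_0$ and that $T_n\to T$ in $L^2$, where $T$ is a global minimizer for $X^\infty$. Choose $K$ for this $T$ from Lemma 8.

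The vectors (12) for $(X^{D_n},T_n)$, evaluated at $(X^{D_n}(p),y)$, converge to those for $(X^\infty,T)$. The convergence is uniform in $p$, $v$ and $|y|\le K_0$. Hence, for large $n$, almost every $(p,T_n(p))$ is a $K$-regular zero of $\Phi_{T_n}$. Corollary 7 gives a contradiction.

For (c), some $(m+1)\times(m+1)$ minor of the Jacobian of $F$ is not identically zero. Let $F_0$ consist of the corresponding $m+1$ output coordinates. By Proposition 6(b), the minor is nonzero at $X^D(p)$ for almost every $p$. Apply Corollary 7(1) to $\Phi(x,y)=y-F_0(x)$. It shows that $F_0\circ X^D$ is lossless, and hence so is $F\circ X^D$. ∎

### 4.3 Sharpness of the hypotheses

Neither the bound $d\ge m+1$ nor the perturbation can be removed from Theorem 4.

**Theorem 9 (Minimizers that lose information).**

*(a) Fix $\mathcal M$, $\mu$ and $1\le d\le m$. There is a set of embeddings, open in $C^1(\mathcal M,\ell_2)$ and containing smooth embeddings into $\mathbb R^{d+2m+1}$, for which no global GME minimizer in $\mathbb R^d$ is lossless.*

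*(b) Let $\mu$ be uniform on $\mathcal M=\mathbb S^m$. For every $d\ge1$, there is a real-analytic embedding into $\mathbb R^{d+m+1}$ for which every global GME minimizer in $\mathbb R^d$ spans $d$ dimensions and satisfies $T(p)=T(-p)$ almost everywhere.*

Both parts use data that lie close to a $d$-dimensional subspace.

**Lemma 10 (Nearly flat data).** *Let $f:\mathcal M\to\mathbb R^d\subset\ell_2$ be a $C^1$ map that spans $d$ dimensions. Suppose $X_n\to f$ in $C^1$, and let $T_n$ be a global GME minimizer in $\mathbb R^d$ for $X_n$. After passing to a subsequence, applying rigid motions and modifying on null sets, $T_n\to f$ in $C^1$ and (3) holds at every point. Moreover, for some $\lambda>0$ and all large $n$,*

$$
\partial_y\Phi_{T_n}(X_n(p),y)\succeq\lambda I\qquad\text{whenever }|y-f(p)|\le\lambda. \tag{13}
$$

*Proof.* The minimum loss for the data $f$ is zero. By Propositions 2(3) and 3, we may assume that the $T_n$ are uniformly bounded and converge to $f$ in $L^2$. Then $J_{T_n}\to J_f$ uniformly on bounded sets, and $\Phi_{T_n}\to\Phi_f$ in $C^1$ on bounded sets.

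The function $J_f(p,\cdot)$ vanishes only at $f(p)$. There we have

$$
\partial_y\Phi_f(f(p),f(p))=\int\nabla c(f(p)-f(p'))^{\otimes2}\,d\mu(p')\succ0,
$$

because $f$ spans $d$ dimensions. Compactness of $\mathcal M$ gives (13).

For large $n$ and every $p$, the function $J_{T_n}(p,\cdot)$ is thus strongly convex on the ball in (13) and has an interior minimizer there. These minimizers converge uniformly to $f$. By Proposition 2(1) and the uniform convergence of $J_{T_n}$, they agree with $T_n$ almost everywhere. By the implicit function theorem they form a $C^1$ map, with derivative

$$
-(\partial_y\Phi_{T_n})^{-1}\,\partial_x\Phi_{T_n}\,dX_n .
$$

Since $\Phi_f(f(p),f(p))\equiv0$, this derivative converges uniformly to $df$. ∎

*Proof of Theorem 9.* For (a), choose a smooth $f:\mathcal M\to\mathbb R^d$ with two distinct regular points $p_1,p_2$ such that $f(p_1)=f(p_2)$. Every $C^1$ neighborhood of $f$ contains embeddings $(f,\epsilon W)$, where $W$ is a smooth embedding into $\mathbb R^{2m+1}$. Embeddings form an open set.

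If no neighborhood of $f$ had the claimed property, there would be embeddings $X_n\to f$ with lossless minimizers $T_n$. Apply Lemma 10. For large $n$, the map $T_n$ is a submersion on disjoint neighborhoods $U_1,U_2$ of $p_1,p_2$, and both images contain a common ball. Let $G$ be any set of full measure. By the coarea formula, almost every point of that ball has a preimage in $U_1\cap G$ and a preimage in $U_2\cap G$. So $T_n$ is not lossless, a contradiction.

For (b), let $z$ be the first coordinate of $p\in\mathbb S^m\subset\mathbb R^{m+1}$, and put

$$
f(p)=(z^2,z^4,\dots,z^{2d}),\qquad X_\epsilon(p)=(f(p),\epsilon p).
$$

The kernel

$$
\zeta(p,p')=c(X_\epsilon(p)-X_\epsilon(p'))-c(X_\epsilon(-p)-X_\epsilon(p'))
$$

is odd in $p'$ and satisfies $|\zeta|\le4\epsilon^2$. For a bounded encoder $T$, let $\Delta=\sup_p|T(p)-T(-p)|$. Oddness gives

$$
\big|\Phi_T(X_\epsilon(-p),y)-\Phi_T(X_\epsilon(p),y)\big|
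=\frac12\left|\int\zeta(p,p')\big[\nabla c(y-T(p'))-\nabla c(y-T(-p'))\big]d\mu(p')\right|
\le4\epsilon^2\Delta .
$$

Take any sequence $\epsilon_n\to0$ with minimizers $T_n$, and apply Lemma 10. Evaluate the last inequality at $y=T_n(-p)$. By (3) and (13), we obtain $\lambda\Delta_n\le4\epsilon_n^2\Delta_n$. So $\Delta_n=0$ for large $n$ along the subsequence. Also, $T_n$ spans $d$ dimensions because $T_n\to f$. As the sequence was arbitrary, (b) holds for every sufficiently small $\epsilon>0$. ∎

### 4.4 Exact Lipschitz decoders without perturbation

The sphere in Theorem 9(b) depends on $d$. Under fixed bounds on the geometry, a large latent dimension excludes such collapse and gives an almost nonexpansive decoder.

In this subsection $\mathcal M$ is a smooth closed submanifold of $\mathbb R^D$, with $D<\infty$. It carries the induced metric, and $X$ is the inclusion. Its *reach* is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

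**Theorem 11 (Exact $(1+\varepsilon)$-Lipschitz decoder).** *Suppose $\mathcal M$ has diameter at most $R$ and reach at least $\tau>0$. For every $\varepsilon>0$ there is $d_0=d_0(\varepsilon,m,R,\tau,\rho_{\min})$ with the following property. If $d\ge d_0$, then every local minimizer $T:\mathcal M\to\mathbb R^d$ of $C_{\rm GME}$ has a $(1+\varepsilon)$-Lipschitz decoder $S:\mathbb R^d\to\mathbb R^D$ with $S(T(x))=x$ almost everywhere.*

*Proof.* We use two consequences of positive reach.

- **(G1)** Every ball $B(x,r)$ centered on $\mathcal M$ has measure at least $\theta(r)>0$, where $\theta$ depends only on $m,\tau,\rho_{\min}$ (Niyogi et al., 2008, Lemma 5.3).
- **(G2)** For $\gamma\in(0,1)$, there is $l(\gamma)\in(0,1]$, depending only on $\gamma$ and $\tau$, such that the unit direction of every chord of $\mathcal M$ is at distance less than $\gamma$ from that of a chord longer than $l(\gamma)$.

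To see (G2), note that a long chord approximates itself. A short chord is nearly tangent, because $\operatorname{dist}(x'-x,T_x\mathcal M)\le|x'-x|^2/(2\tau)$ (Federer, 1959, Theorem 4.18). The geodesic in that tangent direction has curvature at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1). Following it for a small multiple of $\gamma\tau$ gives the required chord.

Let $G$ be the set of full measure on which $T(x)$ minimizes $J_T(x,\cdot)$. It is dense, and (3) holds at each of its points. Below, constants depend only on $R$, and "for large $d$" refers to a threshold depending only on the parameters in the statement and on those already chosen.

**Step 1: a uniform additive bound.** We show that for each $\eta\in(0,1)$ and large $d$,

$$
|s-t|\le\eta\qquad\text{on }G\times G. \tag{14}
$$

Put $U(x)=\int|u(x,x')|\,d\mu(x')$. Since $u(1-e^{-u})\ge\frac12\min(u^2,|u|)$, Proposition 2(2) gives $\int U\,d\mu\le Cd^{-1/2}$.

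Fix $r\in(0,1/2)$ and $x\in G$. For large $d$, (G1) provides $z\in B(x,r)\cap G$ with $U(z)\le r$. Define two functions of $x'$:

$$
b=c(T(z)-y')-c(x-x'),\qquad w=c(T(x)-y')-c(T(z)-y').
$$

Then $\|b\|_{L^1}\le2r$. By (2), $|w|\le\Gamma:=c(T(x)-T(z))+\log2$. Minimality of $T(x)$ gives $\|b+w\|_{L^2}\le\|b\|_{L^2}$, and hence

$$
\|w\|_{L^2}^2\le4r\Gamma.
$$

On a set of measure at least $1/2$ we have $|u(z,x')|\le1$, so $c(T(z)-y')\le\Lambda$. On that set (2) gives $w\ge\Gamma-C$. Thus $\frac12(\Gamma-C)_+^2\le2\Gamma$, which forces $\Gamma\le C$. It follows that $U(x)=\|b+w\|_{L^1}\le C\sqrt r$. So $\sup_GU$ is as small as we wish for large $d$.

Now let $x,x'\in G$ and $r'\in(0,1)$. For large $d$, (G1) provides $z\in B(x',r')$ with $|u(x,z)|+|u(x',z)|\le r'^2$. Then

$$
|T(x')-T(z)|\le Cr',\qquad\big||T(x)-T(z)|^2-|x-z|^2\big|\le Cr'^2.
$$

These bounds give $|s-t|\le Cr'$, which proves (14).

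**Step 2: subtracting two criticality equations.** The bound (14) says nothing about very close pairs. For those we use (3).

Take distinct $x_1,x_2\in G$ with codes $y_1,y_2$. Let $\bar x$ and $\bar y$ be the two midpoints, and put

$$
\Delta=|x_1-x_2|,\qquad e=\frac{x_1-x_2}{\Delta},\qquad e'=\frac{y_1-y_2}{\Delta}.
$$

We must show that $|e'|\ge1/(1+\varepsilon)$, so assume $|e'|\le1$. Define

$$
q(x')=\langle e',\bar y-y'\rangle-\langle e,\bar x-x'\rangle .
$$

By (14), $|q|\le C$ on $G$.

Let $s_i,t_i,u_i$ refer to the pair $(x_i,x')$. Then $|u_i|\le\eta$, and

$$
s_1-s_2=2\Delta\langle e',\bar y-y'\rangle,\qquad t_1-t_2=2\Delta\langle e,\bar x-x'\rangle.
$$

Let $\vartheta=\int_0^1(1+at_1+(1-a)t_2)^{-1}da$. Replacing $t_i$ by $s_i$ changes this integral by at most $\eta$. Therefore

$$
u_1-u_2=2\Delta\big(\vartheta q+O(\eta)\big).
$$

Equation (3) says that $\int u_i\nabla c(y_i-y')\,d\mu(x')=0$ for $i=1,2$. Replacing $\nabla c(y_i-y')$ by $\nabla c(\bar y-y')$ changes each integral by $O(\eta\Delta)$. Subtracting the two equations and dividing by $4\Delta$ gives

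$$
\int\omega\,q\,(\bar y-y')\,d\mu(x')=O(\eta),
\qquad
\omega=\frac{\vartheta}{1+|\bar y-y'|^2}\in[1/C,1]. \tag{15}
$$

The error here does not depend on $\Delta$.

Fix $\gamma\in(0,1)$ and assume $\eta\le\gamma\,l(\gamma)^2$. By (G2) and density, choose $z_1,z_2\in G$ with $|z_1-z_2|>l(\gamma)$ and with direction within $\gamma$ of $e$. Put $v=(T(z_1)-T(z_2))/|z_1-z_2|$. By (14) and polarization, $|v|\le2$ and

$$
\langle v,\bar y-y'\rangle=\langle e,\bar x-x'\rangle+O(\gamma)\qquad(x'\in G).
$$

Hence $\langle e'-v,\bar y-y'\rangle=q+O(\gamma)$. Taking the inner product of (15) with $e'-v$ yields

$$
\int q^2\,d\mu\le C\gamma. \tag{16}
$$

**Step 3: the multiplicative bound.** Fix a small $\gamma_0>0$ and put $r_0=\gamma_0l(\gamma_0)/4$. Choose $\gamma$ so that the right side of (16) is less than $r_0^2\theta(r_0)$. Then choose $\eta\le\min\{\gamma l(\gamma)^2,\gamma_0l(\gamma_0)^2\}$, and take $d$ large enough for (14).

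By (16) and (G1), every ball of radius $r_0$ centered on $\mathcal M$ contains a point of $G$ where $|q|\le r_0$. Apply (G2) with $\gamma_0$, and move each endpoint of the resulting chord to such a point. We obtain $z_1,z_2\in G$ with $l_0:=|z_1-z_2|\ge l(\gamma_0)/2$ and with direction within $C\gamma_0$ of $e$. Consequently,

$$
|e'|\sqrt{l_0^2+\eta}\ \ge\ \langle e',T(z_1)-T(z_2)\rangle
=\langle e,z_1-z_2\rangle+q(z_2)-q(z_1)\ \ge\ (1-C\gamma_0)\,l_0.
$$

Thus $|e'|\ge1-C\gamma_0$, which is at least $1/(1+\varepsilon)$ for a suitable $\gamma_0$.

We have shown that $|x_1-x_2|\le(1+\varepsilon)|T(x_1)-T(x_2)|$ for all $x_1,x_2\in G$. Kirszbraun's theorem extends the inverse of $T|_G$ to the required decoder. ∎

## 5 Error bounds for latent generative models

The generation bound of Lee et al. (2025) assumes that the encoder is an embedding and that the latent model has a bounded density on its image. It also contains distortion terms that remain positive when the GME loss is positive. For the encoders studied here, we obtain population bounds that allow any latent model and tend to zero with its error.

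**Corollary 12 (Generation error).** *Let $0<\epsilon_{\rm dif}\le1$, and let $\nu$ be any probability measure on $\mathbb R^d$ with $W_2(T_\#\mu,\nu)\le\epsilon_{\rm dif}$.*

1. *If $T$ is as in Theorem 4(a) or (b), there is a Lipschitz decoder $S$, depending on $\epsilon_{\rm dif}$ but not on $\nu$, such that*
$$
W_2(X_\#\mu,S_\#\nu)\le C\,\epsilon_{\rm dif}^{\kappa/(2+\kappa)}.
$$
*The constant $C$ depends on neither $\epsilon_{\rm dif}$ nor $\nu$.*

2. *If $T$ and $S$ are as in Theorem 11, then $W_2(\mu,S_\#\nu)\le(1+\varepsilon)\,\epsilon_{\rm dif}$.*

*Proof.* As in Patrini et al. (2018), the triangle inequality gives

$$
W_2(X_\#\mu,S_\#\nu)\le L_{\rm rec}(S,T)^{1/2}+\operatorname{Lip}(S)\,\epsilon_{\rm dif}.
$$

For the first claim, use (6) with $L=\epsilon_{\rm dif}^{-2/(2+\kappa)}$. For the second, the reconstruction term is zero. ∎

## 6 Conclusion

On the perturbed data (4) in $\ell_2$, criticality for an admissible pairwise loss makes a bounded encoder lossless as soon as its codes span $m+1$ dimensions. Local GME minimizers automatically span their whole latent space. On unperturbed manifolds of bounded geometry, they have exact $(1+\varepsilon)$-Lipschitz decoders when the latent dimension is large enough.

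Several questions remain. For a fixed finite $D$, Corollary 7 covers a bounded critical point whenever the matrix $\partial_x\Phi_T$ has full rank almost everywhere on its graph. We have not proved that this rank condition holds for all critical points. The constant in (6) and the threshold $D_1$ are not explicit, the exponent $\kappa$ is not optimized, and the value of $d_0$ given by our proof is large. It would also be of interest to know whether minimizers for typical data have exact Lipschitz decoders in Whitney's dimension $2m+1$.

## Appendix A. Proof of Proposition 2

The first part uses the localized variations of Murray and Pickarski (2024). Suppose pointwise minimality fails. Then there are $y_0\in\mathbb Q^d$, $\epsilon>0$ and a set of positive measure on which $T$ is bounded and

$$
J_T(p,y_0)\le J_T(p,T(p))-\epsilon.
$$

Redefine $T$ to equal $y_0$ on a subset $U$ of this set. The change in the loss is at most $-2\epsilon\mu(U)+O(\mu(U)^2)$. The change in $T$ tends to zero in $L^2$ with $\mu(U)$. Since $\mu$ has no atoms, this contradicts local minimality.

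The values $J_T(p,0)$ are bounded in $p$, while $J_T(p,y)\to\infty$ as $|y|\to\infty$, uniformly in $p$. Hence $T$ is essentially bounded, and pointwise minimality gives (3). This proves (1).

For (2) and (3), we average the second variation as in Criscitiello et al. (2025, Lemma 3.3). The use of an unoccupied direction is standard in low-rank optimization (Journée et al., 2010).

Fix a unit vector $v\in\mathbb R^d$. For each ambient coordinate $X_i$, the second variation in the direction $X_iv$ is nonnegative. Summing over $i$ and dividing by $4$ gives

$$
\iint\left[\frac{ut}{1+s}+\frac{2(1-u)\,t\,\langle v,y-y'\rangle^2}{(1+s)^2}\right]d\mu\,d\mu\ge0.
$$

The first variation in the direction $T$ gives $\iint us/(1+s)\,d\mu\,d\mu=0$. Since $(s-t)/(1+s)=1-e^{-u}$, we obtain

$$
\iint u(1-e^{-u})\,d\mu\,d\mu\le2\iint\frac{(1-u)\,t\,\langle v,y-y'\rangle^2}{(1+s)^2}\,d\mu\,d\mu. \tag{17}
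$$

Average (17) over an orthonormal basis of $\mathbb R^d$. The bounds $1-u\le\Lambda$, $t\le R^2$ and $s/(1+s)^2\le1/4$ give (2).

If $T$ spans fewer than $d$ dimensions, choose $v$ normal to its affine span. The right side of (17) is then zero, so $u=0$ almost everywhere.

Finally, suppose the loss is zero, and center $X$ and $T$. Polarization gives $\langle y,y'\rangle=\langle x,x'\rangle$ almost everywhere. The assignment $\int\phi X\,d\mu\mapsto\int\phi T\,d\mu$, for $\phi\in L^2(\mu)$, is therefore a linear isometry between the two spans. It sends $X(p)$ to $T(p)$ for almost every $p$. This proves (3). ∎

## Appendix B. Proof of Proposition 3

We follow the relaxation argument of Murray and Pickarski (2024). A *plan* is a probability measure $\pi$ on $\mathcal M\times\mathbb R^d$ with first marginal $\mu$. Put

$$
\mathcal Q_X(\pi)=\iint\big(c(y-y')-c(X(p)-X(p'))\big)^2\,d\pi\,d\pi .
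$$

If $\mathcal Q_X(\pi)\le C$, then $\int c(y_0-y')^2\,d\pi\le C$ for some $y_0$. After translating $y_0$ to the origin, such plans form a tight family. The functional $\mathcal Q_X$ is lower semicontinuous under weak convergence, so a minimizing plan exists.

**Every minimizing plan is induced by a map.** Let $\pi_p$ denote the conditional laws of a minimizing plan. If they are not almost all point masses, the support of $\mu(dp)\,\pi_p(dy)\,\pi_p(dy')$ contains a point $(p_0,y_1,y_2)$ with $y_1\ne y_2$.

Take small disjoint balls $B_1\ni y_1$ and $B_2\ni y_2$. Any small ball about $p_0$ contains a set $U$ of positive measure on which $\pi_p(B_1)$ and $\pi_p(B_2)$ are bounded below. Define the signed measure

$$
\gamma=\frac1{\mu(U)}\int_U\delta_p\otimes\big(\pi_p(\cdot\mid B_1)-\pi_p(\cdot\mid B_2)\big)\,d\mu(p).
$$

For small $\epsilon>0$, both $\pi\pm\epsilon\gamma$ are plans. As the balls shrink, $\mathcal Q_X(\gamma)\to-2c(y_1-y_2)^2<0$. So for small balls,

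$$
\mathcal Q_X(\pi+\epsilon\gamma)+\mathcal Q_X(\pi-\epsilon\gamma)
=2\mathcal Q_X(\pi)+2\epsilon^2\mathcal Q_X(\gamma)<2\mathcal Q_X(\pi).
$$

This contradicts minimality.

The resulting map minimizes the loss among all Borel maps. The proof of Proposition 2(1) applies to it and shows that it is essentially bounded. Thus global minimizers exist in $L^2$, and each of them also minimizes among plans.

**Compactness.** Let $X_n\to X$ uniformly, with minimizers $T_n$. Comparison with a constant encoder bounds their losses. Translate as above, so that the associated plans are tight and $J_{T_n}(p,0)\le C$. By tightness, $J_{T_n}(p,y)\to\infty$ as $|y|\to\infty$, uniformly in $n$ and $p$. Pointwise minimality then bounds the $T_n$ uniformly.

Since $c$ is $1$-Lipschitz, every plan of finite cost satisfies

$$
\big|\mathcal Q_{X_n}(\pi)^{1/2}-\mathcal Q_X(\pi)^{1/2}\big|\le2\|X_n-X\|_\infty.
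$$

Any weak limit of the plans of $T_n$ therefore minimizes $\mathcal Q_X$, and is induced by a map $T$. Along the corresponding subsequence, $T_n\to T$ weakly in $L^2$ and $\|T_n\|_{L^2}\to\|T\|_{L^2}$. Hence $T_n\to T$ in $L^2$. ∎
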